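\documentclass[aps,pre,onecolumn,nofootinbib,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newenvironment{informal}[1]{\par\medskip\noindent\textbf{Theorem \ref{#1}.} (Informal)\itshape}{\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Exact Phase Transition of the Neural New-Physics Detector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Neural New-Physics Detector (NNPhD) of Liu \textit{et al.} splits a force into a Lagrangian part and a remainder whose norm is penalized with weight $\lambda$. Their main theorem locates a phase transition at $\lambda=1$, but leaves the size of the jump and the two parts implicit in a non-convex problem. We determine them in every dimension. If the Lagrangian is unrestricted, then for every data distribution and every $L^p$ loss with $1\le p<\infty$, the jump equals the distance to the time-independent forces, so friction is invisible. If the eigenvalues of the mass matrix are confined to $[1,K]$ and $p=2$, the squared jump is exactly the value of a convex program. A Pythagorean inequality then singles out a unique non-conservative component, even when no minimizer exists. For linear friction on unit masses and equilibrium data, the jump is $2\sqrt K/(1+K)$ times the norm of the friction force, and the NNPhD output has relative error $(K-1)/(K+1)$. Rescaling the output by the learned mass removes this error, with no knowledge of the potential.
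\end{abstract}

\maketitle

\section{Introduction}

A force that no time-independent Lagrangian can produce suggests that something is missing from our description of a system. Liu, Wang, Meng, Chen, Tegmark and Liu~\cite{nnphd} turned this observation into a learning algorithm, the Neural New-Physics Detector (NNPhD). It fits a force by the sum of a Lagrangian Neural Network (LNN)~\cite{lnn} and a black box, and charges $\lambda$ times the norm of the black box. Their main theorem says that the recovery error of a minimizer is zero for $\lambda<1$, and equals the distance from the force to the Lagrangian forces for $\lambda>1$. They read a jump at $\lambda=1$ as the signature of new physics.

That theorem uses no property of Lagrangians. It therefore does not say how large the jump is, whether it is positive, whether a minimizer exists, or what the learned components are. This paper answers these questions. Consider for instance the damped oscillator $\ddot q=-q-\gamma\dot q$ with standard Gaussian data and the $L^2$ loss, a benchmark of Ref.~\cite{nnphd}. If the learned mass may vary by a factor $K$, we find that the jump is exactly
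\begin{equation}\label{eq:intro}
\Delta_K=\frac{2\sqrt K}{1+K}\,\gamma .
\end{equation}
With the unrestricted LNN assumed in the informal theorem of Ref.~\cite{nnphd}, the jump is thus zero, and there is no minimizer. For every finite $K$ the jump is positive, and we show how to recover the friction force exactly.

Apart from Ref.~\cite{nnphd}, the closest earlier result is that of Yin \textit{et al.}~\cite{aphynity}. They obtain existence and uniqueness of a minimal decomposition when every force has a unique nearest point in the physical model class. We will see that Lagrangian forces violate this hypothesis. Seabourne and Cicirello~\cite{dlnn} prove uniqueness for a structured dissipative model with quadratic kinetic energy, given the exact response to applied forces. Linearity of the Euler--Lagrange residual underlies the convergence theory of Offen~\cite{offen} for data that are exactly Lagrangian, and a lower bound on the mass was used in Ref.~\cite{menda} to exclude trivial fits. Whether a force is \emph{exactly} Lagrangian is the classical inverse problem~\cite{douglas}, whose conditions are used as a numerical test in Ref.~\cite{wolf}. We know of no earlier determination of the $L^p$ distance to the Lagrangian forces.

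Our proofs adapt known ideas from other fields. Small, rapid oscillations with a large effect on derivatives go back to Nash~\cite{nash}, and Lemma~\ref{lem:rest} is in the spirit of Alberti's theorem on gradients~\cite{alberti}. Matching a convex lower bound by layered structures is a standard method in coefficient identification and optimal design~\cite{kv,pedregal}. The constant in Eq.~\eqref{eq:intro} and the matrix inequality behind it are those of the Kantorovich inequality~\cite{greub}.

Section~\ref{sec:method} sets up the problem and states the two main theorems informally. Section~\ref{sec:results} applies them to the detection and recovery of new physics. The appendices contain the formal statements and all proofs.

\section{Method}\label{sec:method}

\subsection{Notation}

A system with $n$ degrees of freedom has state $x=(q,v)\in\R^{2n}$, where $v=\dot q$, and obeys $\ddot q=f(q,v,t)$. As in Ref.~\cite{nnphd}, we call $f$ the force. It is \emph{autonomous} if it does not depend on $t$. The data follow a Borel probability measure $\mu$ on $\R^{2n}\times\R$, whose marginal on states is $\nu$. For $1\le p<\infty$ we write $\|f\|=(\int|f|^p d\mu)^{1/p}$, where $|\cdot|$ is the Euclidean norm, and we always assume $\|f\|<\infty$. (The norm in Ref.~\cite{nnphd} carries an extra factor $n^{-1/p}$.) The autonomous forces form the closed subspace $L^p(\nu)$ of $L^p(\mu)$. The conjugate exponent of $p$ is $p'$.

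\subsection{Lagrangian neural networks with bounded mass}

A smooth Lagrangian $L(q,v)$ has mass matrix $M_L=\nabla_v^2L$. When this is invertible, the LNN outputs
\begin{equation}
f_L=M_L^{-1}\left[\nabla_qL-(v\cdot\nabla_q)\nabla_vL\right].
\end{equation}
For an autonomous force $g$, let $X_g=v\cdot\nabla_q+g\cdot\nabla_v$ be the derivative along its motions. The Euler--Lagrange residual is
\begin{equation}\label{eq:R}
R_L[g]=M_Lg+(v\cdot\nabla_q)\nabla_vL-\nabla_qL=X_g\nabla_vL-\nabla_qL .
\end{equation}
It is linear in $L$, and it equals $M_L(g-f_L)$ when $M_L$ is invertible.

Let $\cC_\infty$ be the set of smooth $L$ with $M_L$ invertible everywhere and $\|f_L\|<\infty$. For $1\le K<\infty$, let
\begin{equation}
\cC_K=\{L\in\cC_\infty:\ I\preceq M_L\preceq KI\ \text{everywhere}\}.
\end{equation}
Multiplying $L$ by a constant leaves $f_L$ unchanged, so only the ratio $K$ of the two bounds matters. The class $\cC_1$ describes unit masses in arbitrary potentials and magnetic fields.

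\subsection{The force decomposition}

The NNPhD loss is
\begin{equation}\label{eq:loss}
\ell_\lambda(L,h)=\|f-f_L-h\|+\lambda\|h\|,
\end{equation}
whose first term is the \emph{recovery error}. Here $L\in\cC_K$, and the black box $h$ ranges over any dense subset of $L^p(\mu)$. Since minimizers may not exist, we study \emph{minimizing sequences} $(L_j,h_j)$, along which the loss tends to its infimum. A minimizer is a constant minimizing sequence. By the argument of Ref.~\cite{nnphd}, recalled in Lemma~\ref{lem:transition}, the limiting recovery error jumps at $\lambda=1$ from $0$ to
\begin{equation}\label{eq:Delta}
\Delta_K=\inf_{L\in\cC_K}\|f-f_L\| .
\end{equation}

\subsection{The size of the phase transition}

We begin with the unrestricted LNN. Let $\bar f$ be the best autonomous approximation of $f$. For $p=2$ it is the conditional mean $\E[f\mid q,v]$.

\begin{informal}{thm:free}
Let $K=\infty$. For all $n$, $\mu$, $f$ and $1\le p<\infty$, the jump is the distance from $f$ to the autonomous forces. For $p>1$, the learned pair $(f_{L_j},h_j)$ converges to $(\bar f,f-\bar f)$ if $\lambda<1$, and to $(\bar f,0)$ if $\lambda>1$.
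\end{informal}

An unrestricted NNPhD therefore detects explicit time dependence and nothing else. The reason is that a Lagrangian can be very heavy in thin layers of state space. A moderate acceleration inside these layers returns the momentum lost outside them, and the layers contain few data points. The formal theorem is quantitative: if $f$ is autonomous and the system is almost never exactly at rest, then $\Delta_K\le 2K^{-1/p}\|f\|$.

This makes it natural to bound the mass ratio. For $p=2$ we can then reduce problem~\eqref{eq:Delta} to a convex one, although $f_L$ is nonlinear in $L$.

\begin{informal}{thm:convex}
Let $K<\infty$ and $p=2$, and suppose that the system is almost never exactly at rest. For every force,
\begin{equation}\label{eq:main}
\Delta_K^2=\|f-\bar f\|^2+\inf_{L\in\cC_K}\int R_L[\bar f]\cdot\big((1+K)M_L-KI\big)^{-1}R_L[\bar f]\,d\nu ,
\end{equation}
and the minimization on the right is convex. Moreover, there is a unique autonomous field $\xi$ such that
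\begin{equation}\label{eq:pyth}
\|f-f_L\|^2\ \ge\ \Delta_K^2+\|\bar f-f_L-M_L\xi\|^2\qquad\text{for all }L\in\cC_K .
\end{equation}
\end{informal}

Ref.~\cite{nnphd} points out that the Lagrangian forces do not form a linear space, so orthogonal projection is unavailable. Inequality~\eqref{eq:pyth} takes its place. For autonomous $f$ and $\lambda<1$, it shows that the \emph{mass-corrected output}
\begin{equation}\label{eq:readout}
\hat h=\frac{1+K}{2}\,M_L^{-1}h
\end{equation}
converges to the same field $\frac{1+K}{2}\xi$ along every minimizing sequence, with an explicit error bound in terms of the excess loss. This field is a well-defined non-conservative component of $f$.

\section{Results for physical systems}\label{sec:results}

\subsection{Detection of new physics}

Bounding the mass ratio restores the link between the jump and the absence of a Lagrangian.

\begin{informal}{thm:detect}
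Let $K<\infty$, let $f$ be autonomous, and let the data cover state space. The jump vanishes if and only if $f$ satisfies the Euler--Lagrange equations of a possibly non-smooth Lagrangian with $I\preceq M_L\preceq KI$.
\end{informal}

\subsection{Recovery of new physics}

The convex program~\eqref{eq:main} can be solved by hand for a large family of systems.

\begin{informal}{thm:friction}
Let $p=2$ and $f=-\nabla V+g$, where $V$ is any confining potential and $g$ is the velocity gradient of a conserved quantity of $\ddot q=-\nabla V$. Suppose that the data density depends only on the energy. Then $\Delta_K=\frac{2\sqrt K}{1+K}\|g\|$. For $\lambda<1$, the relative error of the black box as an estimate of $g$ tends to $\frac{K-1}{K+1}$, whereas the mass-corrected output tends to $g$.
\end{informal}

Energy gives linear friction, functions of the energy give nonlinear damping, and angular momentum gives a circulatory force. Table~\ref{tab:jumps} lists examples, of which the first two are benchmarks of Ref.~\cite{nnphd}. Already at $K=3$ the uncorrected output is wrong by $50\%$. Corollary~\ref{cor:more} shows that the jump is also of exact order $K^{-1/2}$ for linearly damped systems with a non-constant mass matrix, such as the double pendulum, when the data are stationary for the undamped motion.

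\begin{table}[ht]
\caption{Exact jumps for $p=2$ and independent standard Gaussian $q$, $v$, $t$. Here $c_2(K)=2\sqrt K/(1+K)$ and $a,\gamma>0$.}
\label{tab:jumps}
\begin{tabular}{|l|c|c|c|}\hline
Model & Force & $\Delta_K$ & $\Delta_\infty$\\\hline
Periodic forcing & $-q+a\sin t$ & $a\sqrt{(1-e^{-2})/2}$ & $a\sqrt{(1-e^{-2})/2}$\\\hline
Linear damping in $\R^n$ & $-q-\gamma v$ & $\sqrt n\,\gamma\,c_2(K)$ & $0$\\\hline
Self-excited oscillator & $-q+\gamma(1-q^2-v^2)v$ & $\sqrt{17}\,\gamma\,c_2(K)$ & $0$\\\hline
Circulatory force in $\R^2$ & $-q+\gamma(-q_2,q_1)$ & $\sqrt2\,\gamma\,c_2(K)$ & $0$\\\hline
\end{tabular}
\end{table}

\subsection{Dependence on the norm, the network and the data}

\textbf{The norm.} The range $p<\infty$ in Theorem~\ref{thm:free} is sharp, since the damped oscillator is at positive uniform distance from the Lagrangian forces (Lemma~\ref{lem:uniform}). The constant in the quantitative part of that theorem is optimal for $1\le p\le2$ in every dimension (Corollary~\ref{cor:more}).

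\textbf{The network.} Suppose the states lie in a compact set $\Omega$ and the mass conditions are imposed only on $\Omega$. The proofs of Theorems~\ref{thm:free}, \ref{thm:convex} and~\ref{thm:friction} apply without change. For $K>1$, the infimum is approached by Lagrangians that satisfy the mass conditions strictly. Softplus networks with one hidden layer approximate any smooth function and its derivatives up to order two uniformly on $\Omega$~\cite[Theorem 4.1]{pinkus}. Such networks therefore reach the same infimum as their width grows.

\textbf{The data.} On a finite training set with distinct positions, a potential alone fits any accelerations. For very expressive networks the jump is thus meaningful only for the underlying distribution, that is, for the error on unseen data. The jumps reported in Ref.~\cite{nnphd} were obtained with a fixed network and a fixed training time, and do not conflict with our theorems.

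\section{Conclusion}

We have determined the size of the NNPhD phase transition and the limit of the learned decomposition. An unrestricted Lagrangian absorbs every autonomous force. With a bounded mass ratio, the $L^2$ problem has an exact convex form and a unique non-conservative component, which equals the true friction force in the setting of Theorem~\ref{thm:friction}. Our results concern near-minimizers of the loss, and we do not prove that gradient descent finds them. An exact formula for general forces at finite $K$ and $p\ne2$ remains open.

\appendix

\section{Minimizing sequences and layered Lagrangians}

The first lemma is the argument of Ref.~\cite{nnphd}, restated for sequences.

\begin{lemma}\label{lem:transition}
Let $1\le K\le\infty$, $\lambda>0$ and $\lambda\neq1$. Then $\inf\ell_\lambda=\min(1,\lambda)\Delta_K$. Along every minimizing sequence, $\|f-f_{L_j}\|\to\Delta_K$. In addition, $\|h_j\|\to0$ if $\lambda>1$, and $\|f-f_{L_j}-h_j\|\to0$ if $\lambda<1$.
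\end{lemma}

\begin{proof}
With $u=f-f_L$, the triangle inequality gives
\begin{equation}\label{eq:triangle}
\ell_\lambda\ge\|u\|+(\lambda-1)\|h\|\quad(\lambda>1),\qquad
\ell_\lambda\ge\lambda\|u\|+(1-\lambda)\|u-h\|\quad(\lambda<1).
\end{equation}
Letting $h\to0$ in the first case and $h\to u$ in the second gives the value of the infimum. The other claims then follow from Eq.~\eqref{eq:triangle}.
\end{proof}

Our upper bounds come from the following construction. Let $1<K<\infty$, and let $M$ be a symmetric matrix with $I\prec M\prec KI$. A \emph{layering} of $M$ consists of finitely many vectors $e_i\in\R^n$, numbers $c_i\in\R$, and independent real random variables $a_i$ with mean zero and finitely many values, such that
\[
I\preceq M+\sum_ia_ie_ie_i^T\preceq KI\quad\text{almost surely.}
\]
For $u\in\R^n$, define
\begin{equation}\label{eq:W}
W_K(M,u)=\inf_{\text{layerings}}\ \E\,\Big|u+\Big(M+\sum_ia_ie_ie_i^T\Big)^{-1}\sum_ic_ia_ie_i\Big|^p .
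\end{equation}
We call the expectation the \emph{cost} of the layering.

\begin{lemma}\label{lem:layer}
Let $f$ be autonomous, let $L\in\cC_K$ satisfy $I\prec M_L\prec KI$ everywhere, and put $u=f-f_L$. Let $w$ be a $\nu$-integrable Borel function with $W_K(M_L(x),u(x))\le w(x)$ whenever $v\ne0$. Then
\[
\Delta_K^p\le\int_{v\ne0}w\,d\nu+\int_{v=0}|u|^p\,d\nu .
\]
\end{lemma}

\begin{proof}
Fix $\eta>0$. By Lusin's theorem for the finite measure $(1+|u|^p)\nu$, there is a compact set $C\subset\{v\ne0\}$ such that $u|_C$ and $w|_C$ are continuous and $\int_{\{v\ne0\}\setminus C}|u|^pd\nu<\eta$.

\emph{Step 1: local data.} Fix $x_0=(q_0,v_0)\in C$. Choose a layering $(e_i,c_i,a_i)_{i\le k}$ of $M_L(x_0)$ whose cost at $u(x_0)$ is less than $w(x_0)+\eta$. Realize $a_i$ as a step function of $s_i\in\mathbb T=\R/\mathbb Z$. Mollify it and multiply by a common factor slightly less than $1$, obtaining a smooth function $\alpha_i(s_i)$ of mean zero.

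By independence, the mass bounds hold at every vertex of the box $\prod_i[\min a_i,\max a_i]$, and hence on the whole box. They therefore hold strictly when the $a_i$ are replaced by $\chi\alpha_i(s_i)$ with $0\le\chi\le1$. By bounded convergence, we may arrange that the cost with $\alpha_i$ in place of $a_i$ is still less than $w(x_0)+\eta$.

Since $v_0\ne0$, there are $b_i\in\R^n$ with $b_i\cdot v_0+e_i\cdot f_L(x_0)=c_i$. The linear functions $S_i=b_i\cdot q+e_i\cdot v$ then satisfy $(X_{f_L}S_i)(x_0)=c_i$. Put
\[
A(x,\chi,s)=M_L(x)+\chi\sum_i\alpha_i(s_i)e_ie_i^T,\qquad
D(x,\chi,s)=\chi\,A^{-1}\sum_i\alpha_i(s_i)\,(X_{f_L}S_i)(x)\,e_i .
\]
By continuity there is an open ball $U\ni x_0$ such that $I\prec A\prec KI$ on the compact set $\overline U\times[0,1]\times\mathbb T^k$, and
\begin{equation}\label{eq:local}
\int_{\mathbb T^k}|u(x)+D(x,1,s)|^p\,ds<w(x)+\eta\qquad\text{for }x\in C\cap U .
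\end{equation}

\emph{Step 2: the oscillation.} Since $\alpha_i$ has mean zero, there is a smooth periodic $\phi_i$ with $\phi_i''=\alpha_i$. For $\chi\in C_c^\infty(U;[0,1])$, phases $\theta\in\mathbb T^k$ and $\eps>0$, let
\[
P(x)=\eps^2\chi(x)\sum_i\phi_i(s_i(x)),\qquad s_i(x)=S_i(x)/\eps+\theta_i .
\]
The first derivatives of $P$ are $O(\eps)$. In a second derivative, the only term that is not $O(\eps)$ has both derivatives falling on $\phi_i$. Since $R_L[f_L]=0$, we get
\[
M_{L+P}=A(x,\chi(x),s(x))+O(\eps),\qquad
R_{L+P}[f_L]=R_P[f_L]=\chi\sum_i\alpha_i(s_i)(X_{f_L}S_i)e_i+O(\eps),
\]
uniformly in $x\in U$ and $\theta$. So $L+P\in\cC_K$ for small $\eps$. Using $R_{L+P}[f_L]=M_{L+P}(f_L-f_{L+P})$, we obtain
\begin{equation}\label{eq:newerror}
f-f_{L+P}=u+D(x,\chi(x),s(x))+O(\eps)\qquad\text{on }U .
\end{equation}
Nothing changes outside the support of $\chi$.

\emph{Step 3: patching.} Cover $C$ by finitely many of the balls, $U_1,\dots,U_r$, and let $B$ bound the corresponding functions $|D_1|,\dots,|D_r|$. The measure $\sigma=(|u|+B)^p\nu$ is finite, hence regular. Choose disjoint compact sets $C_l\subset C\cap U_l$ with $\sigma(C\setminus\bigcup_lC_l)<\eta$. Then choose disjoint open sets $O_l$ with $C_l\subset O_l\subset U_l$ and $\sum_l\sigma(O_l\setminus C_l)<\eta$. Take $\chi_l\in C_c^\infty(O_l;[0,1])$ equal to $1$ on $C_l$, and let $L'=L+\sum_lP_l$.

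The supports are disjoint, so $L'\in\cC_K$ for small $\eps$. By Eq.~\eqref{eq:newerror}, $f-f_{L'}=u+D^{\eps,\theta}+O(\eps)$ uniformly, where $D^{\eps,\theta}$ is the sum of the $r$ terms $D_l$, each extended by zero. Choose all phases independently and uniformly. For each fixed $x$ the variables $s_i(x)$ are then independent and uniform. We use Eq.~\eqref{eq:local} on each $C_l$, the bound $B$ on each $O_l\setminus C_l$, and $D^{\eps,\theta}=0$ elsewhere. Fubini's theorem gives
\[
\E_\theta\|u+D^{\eps,\theta}\|^p\le\int_{v\neq0}w\,d\nu+\int_{v=0}|u|^pd\nu+4\eta .
\]
For every $\eps$, some $\theta$ does at least as well as the average. Let $\eps\to0$, and then $\eta\to0$.
\end{proof}

States at rest need a separate construction.

\begin{lemma}\label{lem:rest}
For every autonomous $f$ and $\eta>0$, there are $K_0<\infty$ and $L\in\cC_{K_0}$ with $\int_{v=0}|f-f_L|^pd\nu<\eta$.
\end{lemma}

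\begin{proof}
Regard the restriction of $\nu$ to $\{v=0\}$ as a measure $\nu_0$ on $\R^n$. By density in $L^p(\nu_0)$, we may assume that $F=f(\cdot,0)$ equals a constant $F_l$ on each of finitely many disjoint compact sets $C_l$, and vanishes elsewhere.

Fix $\delta>0$. Take $\chi_l\in C_c^\infty(\R^n;[0,1])$ with disjoint supports, equal to $1$ on $C_l$, and with $\sum_l\nu_0(\operatorname{supp}\chi_l\setminus C_l)<\delta$. Take a smooth $\phi$ on $\mathbb T$ with $\phi'=1$ outside an arc of length $\delta$. With $s_l=F_l\cdot q/\eps+\theta$, put
\[
U(q)=\eps\sum_l\chi_l\,\phi(s_l),\qquad m(q)=1+\sum_l\chi_l\,(\phi'(s_l)-1)^2 .
\]
Then $\nabla U=\sum_l\chi_l\phi'(s_l)F_l+O(\eps)$ and $\chi_l|\phi'(s_l)|\le2m$. Hence $|F-\nabla U/m|\le3\max_l|F_l|+O(\eps)$ everywhere. Also $F-\nabla U/m=O(\eps)$ outside a set whose $\nu_0$-measure, averaged over $\theta$, is at most $2\delta$. Choosing $\delta$, then $\eps$, then $\theta$, we achieve $\int|F-\nabla U/m|^pd\nu_0<\eta$.

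Let $\beta:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $0<\tau<1$, the function $\kappa(v)=\frac12|v|^2\beta(\tau\log|v|)$ is smooth with compact support, and $\nabla^2\kappa=\beta(\tau\log|v|)I+O(\tau)$ uniformly. Set
\[
L=2\left[\tfrac12|v|^2+U(q)+(m(q)-1)\kappa(v)\right].
\]
The function $m-1$ is bounded and nonnegative, so $M_L\succeq I$ for small $\tau$. Both $M_L$ and $f_L$ are bounded, and $f_L(q,0)=\nabla U/m$.
\end{proof}

\section{Theorem 1 (formal)}

Set $c_p(1)=1$. For $K>1$, define
\begin{equation}\label{eq:cp}
c_p(K)=\inf_\rho\frac{\E\rho}{\|\rho\|_{p'}},
\end{equation}
where $\rho$ ranges over random variables taking exactly the two values $1$ and $K$. Taking $\Pr(\rho=K)=1/K$ shows that $c_p(K)\le2K^{-1/p}$. Clearly $c_1(K)=1/K$. Since $\E\rho^2=(1+K)\E\rho-K$, minimizing over $\E\rho$ gives $c_2(K)=2\sqrt K/(1+K)$.

\begin{theorem}\label{thm:free}
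Let $n\ge1$ and $1\le p<\infty$, let $\mu$ be any Borel probability measure, and let $f\in L^p(\mu)$.

(1) $\Delta_\infty=\lim_{K\to\infty}\Delta_K=\inf_{g\in L^p(\nu)}\|f-g\|$.

(2) Suppose that $p>1$ or that $f$ is autonomous. The last infimum is attained at a unique $\bar f$. Along every minimizing sequence for $K=\infty$, the pair $(f_{L_j},h_j)$ converges in $L^p(\mu)$ to $(\bar f,f-\bar f)$ if $0<\lambda<1$, and to $(\bar f,0)$ if $\lambda>1$.

(3) If $f$ is autonomous and $\nu\{v=0\}=0$, then $\Delta_{K_0K}\le c_p(K)\Delta_{K_0}$ for all $1\le K_0,K<\infty$. In particular, $\Delta_K\le2K^{-1/p}\|f\|$.
\end{theorem}

\begin{proof}
Let $f$ be autonomous, $K>1$, $L_0\in\cC_{K_0}$, $M_0=M_{L_0}$ and $u=f-f_{L_0}$. We claim that
\begin{equation}\label{eq:contract}
\Delta_{K_0K}^p\le c_p(K)^p\int_{v\ne0}|u|^pd\nu+\int_{v=0}|u|^pd\nu .
\end{equation}
Take $\rho$ as in Eq.~\eqref{eq:cp} and put $m=\E\rho\in(1,K)$. The Lagrangian $mL_0$ has the same force as $L_0$, and $I\prec mM_0\prec K_0KI$. At a point where $u\ne0$, use a single layer with
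\[
e=\frac{M_0u}{(u\cdot M_0u)^{1/2}},\qquad a=\rho-m,\qquad c=\beta\,(u\cdot M_0u)^{1/2},\qquad\beta\in\R .
\]
By Cauchy--Schwarz, $0\preceq ee^T\preceq M_0$. Hence $A=mM_0+aee^T$ satisfies $M_0\preceq A\preceq KM_0$, and this is a layering for the bound $K_0K$. Since $Au=\rho M_0u$,
\[
u+A^{-1}cae=Yu,\qquad Y=1+\beta(1-m/\rho).
\]
The functions of $\rho$ form a plane. As $\beta$ varies, $Y$ traces the whole line $\E[\rho Y]=m$ in that plane. By the equality case of H\"older's inequality, the least value of $\|Y\|_p$ on this line is $m/\|\rho\|_{p'}$. Thus
\[
W_{K_0K}(mM_0,u)\le\big(m/\|\rho\|_{p'}\big)^p|u|^p,
\]
which also holds trivially when $u=0$. Apply Lemma~\ref{lem:layer} and take the infimum over $\rho$. This proves Eq.~\eqref{eq:contract}.

Part (3) follows by taking the infimum over $L_0$, and by noting that $L=|v|^2/2$ gives $\Delta_1\le\|f\|$.

For part (1), take $L_0$ from Lemma~\ref{lem:rest} and let $K\to\infty$ in Eq.~\eqref{eq:contract}. This shows that the forces $f_L$ with $L\in\bigcup_{K<\infty}\cC_K$ are dense in $L^p(\nu)$. Since every $f_L$ with $L\in\cC_\infty$ lies in $L^p(\nu)$, part (1) holds for all $f\in L^p(\mu)$.

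For part (2), Lemma~\ref{lem:transition} and part (1) show that $\|f-f_{L_j}\|$ tends to the distance from $f$ to $L^p(\nu)$. If $f$ is autonomous, this means $f_{L_j}\to f$. If $p>1$, the space $L^p(\mu;\R^n)$ is uniformly convex. The closed subspace $L^p(\nu)$ then has a unique nearest point $\bar f$, and every distance-minimizing sequence converges to it. The limit of $h_j$ is given by Lemma~\ref{lem:transition}.
\end{proof}

The next lemma shows that the theorem fails for $p=\infty$. Since $f_L$ is continuous, it also shows that the infimum $\Delta_\infty=0$ is not attained for the damped oscillator with Gaussian data.

\begin{lemma}\label{lem:uniform}
Let $n=1$ and $f=-q-\gamma v$ with $\gamma>0$. There is $c>0$ such that $\max_{|x|\le1}|f-f_L|\ge c$ for every smooth $L$ whose mass does not vanish on the unit disk.
\end{lemma}

\begin{proof}
The linear field $(v,f)$ is asymptotically stable, so it has a strict quadratic Lyapunov function. It therefore points strictly inward along some ellipse in the unit disk. So does $(v,f_L)$ if $\max_{|x|\le1}|f-f_L|<c$, for a suitable $c$ independent of $L$. Since $M_L$ has constant sign, the field $M_L\,(v,f_L)$ then has nonzero flux through the ellipse. But its divergence is $\partial_q(vL_{vv})+\partial_v(L_q-vL_{qv})=0$, a contradiction.
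\end{proof}

\section{Theorem 2 (formal)}

\begin{theorem}\label{thm:convex}
Let $p=2$, $1\le K<\infty$, $\nu\{v=0\}=0$, $f\in L^2(\mu)$ and $\bar f=\E[f\mid q,v]$. For $L\in\cC_K$, put
\[
N_L=(1+K)M_L-KI,\qquad J(L)=\int R_L[\bar f]\cdot N_L^{-1}R_L[\bar f]\,d\nu .
\]

(1) The set $\cC_K$ and the functional $J$ are convex, and $\Delta_K^2=\|f-\bar f\|^2+\inf_{\cC_K}J$.

(2) There is a unique $\xi\in L^2(\nu)$ satisfying Eq.~\eqref{eq:pyth}. It vanishes if and only if $\inf J=0$. It satisfies the stronger inequality
\begin{equation}\label{eq:pythfull}
\|f-f_L\|^2\ge\Delta_K^2+\|\bar f-f_L-M_L\xi\|^2+\int\xi\cdot(M_L-I)(KI-M_L)\xi\,d\nu\qquad(L\in\cC_K).
\end{equation}

(3) If $0<\lambda<1$ and $\ell_\lambda(L,h)\le\inf\ell_\lambda+\delta$, then
\[
\big\|M_L^{-1}\big(h-(f-\bar f)\big)-\xi\big\|\le\frac{\delta}{1-\lambda}+\sqrt{\frac\delta\lambda\Big(2\Delta_K+\frac\delta\lambda\Big)} .
\]
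\end{theorem}

\begin{proof}
The field $f-\bar f$ is orthogonal to $L^2(\nu)$, so in (1) and (2) we may assume $f=\bar f$. Write $R_L=R_L[f]$. The mass bounds give
\begin{equation}\label{eq:kant}
N_L-M_L^2=(M_L-I)(KI-M_L)\succeq0,\qquad I\preceq N_L\preceq K^2I .
\end{equation}

(1) Given the mass bounds, the condition $f_L\in L^2(\nu)$ is equivalent to the linear condition $R_L\in L^2(\nu)$. So $\cC_K$ is convex. For $\zeta\in L^2(\nu)$, and with $\xi_L=N_L^{-1}R_L$, define
\begin{equation}\label{eq:Psi}
\Psi(L,\zeta)=\int(2\zeta\cdot R_L-\zeta\cdot N_L\zeta)\,d\nu=J(L)-\int(\zeta-\xi_L)\cdot N_L(\zeta-\xi_L)\,d\nu .
\end{equation}
This is affine in $L$ and continuous in $\zeta$. Hence $J(L)=\max_\zeta\Psi(L,\zeta)$ is convex.

By Eq.~\eqref{eq:kant}, $J(L)\le\|M_L^{-1}R_L\|^2=\|f-f_L\|^2$, with equality if $K=1$. It remains to prove $\Delta_K^2\le J(L)$ for $K>1$.

Suppose first that $I\prec M_L\prec KI$ everywhere. At a given point, let $e_1,\dots,e_n$ be an orthonormal eigenbasis of $M_L$ with eigenvalues $m_i$, and let $u_i$ be the components of $u=f-f_L$ in this basis. Take independent $\rho_i\in\{1,K\}$ with means $m_i$, and put
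\[
a_i=\rho_i-m_i,\qquad d_i=(1+K)m_i-K=\E\rho_i^2,\qquad c_i=Ku_i/d_i .
\]
This is a layering, because $M_L+\sum_ia_ie_ie_i^T$ has eigenvalues $\rho_i$. Since $K/\rho_i=1+K-\rho_i$, the $i$th component of the vector in Eq.~\eqref{eq:W} is
\[
u_i+c_i\Big(1-\frac{m_i}{\rho_i}\Big)=u_i+\frac{u_i}{d_i}\big(m_i\rho_i-d_i\big)=\frac{m_iu_i}{d_i}\,\rho_i .
\]
The cost is therefore $\sum_im_i^2u_i^2/d_i=R_L\cdot N_L^{-1}R_L$, and Lemma~\ref{lem:layer} gives $\Delta_K^2\le J(L)$.

For general $L\in\cC_K$, let $L_\circ=\frac{1+K}{4}|v|^2$ and $0<\tau<1$. The Lagrangian $(1-\tau)L+\tau L_\circ$ satisfies the strict bounds. By convexity, $\Delta_K^2\le(1-\tau)J(L)+\tau J(L_\circ)$. Let $\tau\to0$.

(2) Let $L'$ be the midpoint of $L_1,L_2\in\cC_K$. By Eq.~\eqref{eq:Psi} and $N_{L_i}\succeq I$,
\[
\Delta_K^2\le J(L')=\tfrac12\Psi(L_1,\xi_{L'})+\tfrac12\Psi(L_2,\xi_{L'})
\le\tfrac12J(L_1)+\tfrac12J(L_2)-\tfrac14\|\xi_{L_1}-\xi_{L_2}\|^2 .
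\]
Consequently there is $\xi\in L^2(\nu)$ such that
\begin{equation}\label{eq:xilimit}
\xi_{L_j}\to\xi\quad\text{whenever}\quad J(L_j)\to\Delta_K^2 .
\end{equation}
Fix such a sequence and any $L\in\cC_K$. Choose $\tau_j\in(0,1)$ with $\tau_j\to0$ and $(J(L_j)-\Delta_K^2)/\tau_j\to0$, and put $L_j'=(1-\tau_j)L_j+\tau_jL$. Convexity gives $J(L_j')\to\Delta_K^2$, so $\xi_{L_j'}\to\xi$. Moreover,
\[
\Delta_K^2\le\Psi(L_j',\xi_{L_j'})\le(1-\tau_j)J(L_j)+\tau_j\Psi(L,\xi_{L_j'}).
\]
Subtracting $(1-\tau_j)\Delta_K^2$, dividing by $\tau_j$ and passing to the limit yields $\Psi(L,\xi)\ge\Delta_K^2$. With $u=f-f_L$ and $R_L=M_Lu$, expanding the square gives the identity
\[
\|u\|^2=\Psi(L,\xi)+\|u-M_L\xi\|^2+\int\xi\cdot(N_L-M_L^2)\xi\,d\nu .
\]
This proves Eq.~\eqref{eq:pythfull}, and hence Eq.~\eqref{eq:pyth}.

Now take $L_j$ with $\|f-f_{L_j}\|\to\Delta_K$. Any $\xi$ satisfying Eq.~\eqref{eq:pyth} is the limit of $M_{L_j}^{-1}(f-f_{L_j})$. So it is unique, and $\|\xi\|\le\Delta_K\le K\|\xi\|$.

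(3) Let $f$ be general again. By Eq.~\eqref{eq:triangle}, $\|f-f_L-h\|\le\delta/(1-\lambda)$ and $\|f-f_L\|\le\Delta_K+\delta/\lambda$. Write
\[
h-(f-\bar f)-M_L\xi=-(f-f_L-h)+(\bar f-f_L-M_L\xi),
\]
bound the last term by Eq.~\eqref{eq:pyth}, and use $M_L\succeq I$.
\end{proof}

\section{Theorem 3 (formal)}

\begin{theorem}\label{thm:detect}
Let $1\le p<\infty$ and $1\le K<\infty$. Let $f$ be autonomous, Borel and polynomially bounded. Suppose that $\nu$ has finite moments of all orders, and a density with a positive lower bound on each ball. Then $\Delta_K=0$ if and only if there is a distribution $L$ on $\R^{2n}$ such that $M_L=\nabla_v^2L$ is a measurable function with $I\preceq M_L\preceq KI$, and
\[
M_Lf+(v\cdot\nabla_q)\nabla_vL-\nabla_qL=0
\]
in the sense of distributions.
\end{theorem}

\begin{proof}
Suppose that $L_j\in\cC_K$ and $\|f-f_{L_j}\|\to0$. Then $R_{L_j}[f]\to0$ in $L^1_{\rm loc}(dx)$. Expanding at $v=0$, write
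\[
L_j=U_j(q)+A_j(q)\cdot v+T_j(q,v),\qquad 0\le T_j\le K|v|^2/2 .
\]
Along a subsequence, $T_j\to T$ weakly$^*$ in $L^\infty$ on every ball, and $M_{L_j}\to\nabla_v^2T$ weakly$^*$ in $L^\infty$. The limit obeys the same mass bounds. Since $f$ is locally bounded, $R_{T_j}[f]\to R_T[f]$ as distributions. Hence
\[
R_{U_j+A_j\cdot v}[f]=B_jv-\nabla U_j\ \longrightarrow\ -R_T[f],\qquad (B_j)_{ik}=\partial_k(A_j)_i-\partial_i(A_j)_k .
\]
Test against products $\varphi(q)\psi(v)$. The moments $\int\psi\,dv$ and $\int v\psi\,dv$ can be prescribed freely, so the forms $dU_j$ and $dA_j$ converge separately as distributions on $\R^n$. Their limits are closed. Every closed form of positive degree with distributional coefficients on $\R^n$ is exact~\cite{derham}, so the limits are $dU$ and $dA$ for some distributions $U$ and $A$. Then $L=U+A\cdot v+T$ has the required properties.

For the converse we use a commutator argument in the manner of Friedrichs~\cite{friedrichs}. Let $\eta(x)=\vartheta(|x|^2)\ge0$ be a smooth, compactly supported mollifier, and put $\zeta(x)=-\frac12\int_{|x|^2}^\infty\vartheta(s)\,ds$. Write $\eta_\eps=\eps^{-2n}\eta(\cdot/\eps)$ and $\zeta_\eps=\eps^{-2n}\zeta(\cdot/\eps)$, so that $v_k\eta_\eps=\eps^2\partial_{v_k}\zeta_\eps$. The function $L^\eps=L*\eta_\eps$ is smooth and obeys the mass bounds. For any distribution $S$ we have $v_k(S*\eta_\eps)-(v_kS)*\eta_\eps=S*(v_k\eta_\eps)$. Subtracting $R_L[f]*\eta_\eps=0$ from $R_{L^\eps}[f]$ therefore gives
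\[
R_{L^\eps}[f]=\big[(M_L*\eta_\eps)f-(M_Lf)*\eta_\eps\big]+\eps^2\sum_k(\partial_{v_k}\nabla_vL)*\partial_{q_k}\zeta_\eps .
\]
The last term is $O(\eps)$ uniformly, because $M_L$ is bounded. The bracket tends to zero almost everywhere, and is bounded by a fixed polynomial for $\eps\le1$. Since $|f-f_{L^\eps}|\le|R_{L^\eps}[f]|$, we have $L^\eps\in\cC_K$, and dominated convergence gives $\|f-f_{L^\eps}\|\to0$.
\end{proof}

\section{Theorem 4 (formal)}

\begin{theorem}\label{thm:friction}
Let $p=2$ and $1\le K<\infty$. Let $V$ be smooth with $V(q)\to\infty$ as $|q|\to\infty$, and put $H=|v|^2/2+V$ and $f_0=-\nabla V$. Let $d\nu=\omega(H)\,dx$ with $\omega$ smooth. Let $G(q,v)$ be smooth with $X_{f_0}G=0$, and put $g=\nabla_vG$. Assume $f_0,g\in L^2(\nu)$. Then for $f=f_0+g$,
\[
\Delta_K=\frac{2\sqrt K}{1+K}\,\|g\|,\qquad \xi=\frac{2}{1+K}\,g .
\]
For $0<\lambda<1$, every minimizing sequence satisfies
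\[
\Big\|\frac{1+K}{2}M_{L_j}^{-1}h_j-g\Big\|\to0,\qquad\|h_j-g\|\to\frac{K-1}{K+1}\,\|g\| .
\]
\end{theorem}

\begin{proof}
Let $Z=\nabla_vG\cdot\nabla_q-\nabla_qG\cdot\nabla_v$. Both $X_{f_0}$ and $Z$ are divergence-free, and both annihilate $H$, since $ZH=-X_{f_0}G$. Differentiating $X_{f_0}G=0$ in $v$ gives $X_{f_0}g=-\nabla_qG$. For any $L\in\cC_K$ we thus have the Noether-type identity
\[
g\cdot R_L[f_0]=X_{f_0}(g\cdot\nabla_vL)-ZL .
\]
Multiply by $\psi(H)\omega(H)$ with $\psi\in C_c^\infty(\R;[0,1])$. This factor has compact support in $x$, so the right side integrates to zero by parts. The function $g\cdot R_L[f_0]$ is $\nu$-integrable, so we may let $\psi\to1$. Since $R_L[f]=R_L[f_0]+M_Lg$, we obtain
\begin{equation}\label{eq:balance}
\int g\cdot R_L[f]\,d\nu=\int g\cdot M_Lg\,d\nu .
\end{equation}
Insert $\zeta=2g/(1+K)$ in Eq.~\eqref{eq:Psi}. By Eq.~\eqref{eq:balance} the terms containing $M_L$ cancel, and
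\begin{equation}\label{eq:lower}
J(L)\ge\Psi(L,\zeta)=\frac{4K}{(1+K)^2}\|g\|^2 .
\end{equation}
For $L=\frac{2K}{1+K}(|v|^2/2-V)$ we have $N_L=KI$ and $R_L[f]=\frac{2K}{1+K}g$, so $\xi_L=\zeta$ and equality holds. Theorem~\ref{thm:convex}(1) now gives $\Delta_K$, and Eq.~\eqref{eq:xilimit} gives $\xi=\zeta$.

The first limit is Theorem~\ref{thm:convex}(3). For the second, write $M_j=M_{L_j}$. Lemma~\ref{lem:transition} and Eq.~\eqref{eq:pythfull} give
\[
\Big\|h_j-\frac{2}{1+K}M_jg\Big\|\to0,\qquad\int g\cdot(M_j-I)(KI-M_j)g\,d\nu\to0 .
\]
The claim follows from the identity $\big(2M_j-(1+K)I\big)^2=(K-1)^2I-4(M_j-I)(KI-M_j)$.
\end{proof}

The last three rows of Table~\ref{tab:jumps} correspond to $G=-\gamma H$, $G=\gamma(H-H^2)$ and $G=\gamma(q_1v_2-q_2v_1)$. In the first row $\bar f=-q$ is Lagrangian with unit mass, so $\Delta_K=\|f-\bar f\|$ for every $K$.

\begin{corollary}\label{cor:more}
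Let $\gamma>0$.

(1) Let $p=2$, $K_0\le K<\infty$, $L_0\in\cC_{K_0}$ and $f=f_{L_0}-\gamma v$. Suppose that $\nu$ has compact support, is invariant under the motion of $L_0$, and satisfies $\nu\{v=0\}=0$. Then
\[
c_2(K)\,\gamma\|v\|\le\Delta_K\le c_2(K/K_0)\,\gamma\|v\| .
\]

(2) Let $1\le p\le2$, $f=-q-\gamma v$ and $d\nu\propto|v|^{2-p}e^{-|x|^2/2}dx$. Then $\Delta_K=c_p(K)\,\gamma\|v\|$ for all $n$ and all $K<\infty$. Thus the constant in Theorem~\ref{thm:free}(3) is optimal for these $p$.
\end{corollary}

\begin{proof}
Both upper bounds follow from Theorem~\ref{thm:free}(3).

(1) For any smooth $L$ and any force $f_0$, we have $v\cdot R_L[f_0]=X_{f_0}(v\cdot\nabla_vL-L)$. With $f_0=f_{L_0}$, invariance of $\nu$ makes the integral of the right side vanish. So Eqs.~\eqref{eq:balance} and~\eqref{eq:lower} hold with $g=-\gamma v$.

(2) Let $L\in\cC_K$, $u=f-f_L$ and $\hat v=v/|v|$. By H\"older's inequality in $L^p(\nu)$, the function $v\cdot R_L[-q]$ is integrable against $e^{-|x|^2/2}dx$. The proof of Eq.~\eqref{eq:balance} therefore applies to this Gaussian measure with $g=-\gamma v$. In terms of $\nu$, it gives
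\[
\gamma\int|v|^p\,\hat v\cdot M_L\hat v\,d\nu=-\int|v|^{p-1}\,u\cdot M_L\hat v\,d\nu .
\]
Draw $x$ from the probability measure $|v|^p\nu/\|v\|^p$. Given $x$, let $\rho$ be an eigenvalue of $M_L(x)$, chosen with probability equal to the squared length of the projection of $\hat v$ on its eigenspace. Then $\E[\rho\mid x]=\hat v\cdot M_L\hat v$ and $\E[\rho^2\mid x]=|M_L\hat v|^2$. Since $p'\ge2$, the H\"older and Jensen inequalities give
\[
\gamma\|v\|^p\,\E\rho\le\|u\|\,\|v\|^{p-1}\|\rho\|_{p'} .
\]
By convexity, replacing $\rho\in[1,K]$ by the $\{1,K\}$-valued variable with the same mean does not decrease $\|\rho\|_{p'}$. Hence $\|u\|\ge c_p(K)\,\gamma\|v\|$.
\end{proof}

\end{document}
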